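# Powers of One Third in a Smoothing Continuation Method for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Fukushima and Pang for the smoothing continuation method assumes asymptotic weak nondegeneracy: the two members of each degenerate complementary pair must vanish at the same rate. We study how this condition can fail. Let the data be $C^\infty$, and let KKT points of the smoothed problems converge, as $\varepsilon\to0$, to a point where the linear independence constraint qualification holds and the reduced Hessians are nonsingular. For almost every scaling of the constraints, the KKT points split into finitely many families in which the ratio of each degenerate pair has exact order $1$ or $\varepsilon^{\pm3^{-k}}$. The integers $k$ that occur in a family are $1,\dots,K$ for some $K\ge0$, and the family depends smoothly on $\varepsilon^{1/(2\cdot3^K)}$. If the reduced Hessians are positive definite, the law for the ratios holds for every scaling, provided the points are minimizers on a fixed neighborhood. Every pattern allowed by the law occurs. For exceptional scalings, strict local minimizers can violate it.

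**Keywords:** Mathematical programs with equilibrium constraints, smoothing continuation method, asymptotic weak nondegeneracy, asymptotic expansion.

**AMS subject classification:** 90C30, 90C31, 90C33

## 1 Introduction

This paper concerns the mathematical program with equilibrium constraints (MPEC)

$$\begin{array}{lll} \text{P:} & \text{minimize} & f(z) \\ & \text{subject to} & G(z) \geq 0, \quad H(z) \geq 0, \quad G(z)^T H(z) = 0, \\ & & g(z) \leq 0, \quad h(z) = 0, \end{array}$$

with $C^\infty$ data $f:\Re^n\to\Re$, $G,H:\Re^n\to\Re^m$, $g:\Re^n\to\Re^p$ and $h:\Re^n\to\Re^q$. The smoothing continuation method [4, 5] replaces complementarity by $G_i>0$, $H_i>0$, $G_iH_i=\varepsilon/2$, and follows Karush-Kuhn-Tucker (KKT) points $z^\varepsilon$ of the resulting programs as $\varepsilon\to0$.

Fukushima and Pang [5] proved B-stationarity of a limit $\bar z$ of points that satisfy the second-order necessary conditions. They assumed the linear independence constraint qualification (LICQ) and *asymptotic weak nondegeneracy*. The latter says that $G_i(z^\varepsilon)/H_i(z^\varepsilon)$ stays away from $0$ and $\infty$ whenever $G_i(\bar z)=H_i(\bar z)=0$. We ask which orders of magnitude these ratios can have when the assumption is dropped.

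Later convergence analyses have adopted the assumption [6] or replaced it by upper-level strict complementarity [10], which requires nonzero multipliers for the degenerate pairs. A recent account is given in [12]. Under the LICQ, upper-level strict complementarity and a second-order condition, Bouza and Still [2] obtained a locally unique path converging at the rate $O(\varepsilon^{1/2})$. Lämmel and Shikhman [8] showed that, under such assumptions, the smoothing preserves the index of a stationary point. Without upper-level strict complementarity, Ralph and Wright [9] obtained the bound $O(\varepsilon^{1/4})$ for minimizers under the LICQ and second-order sufficiency. The exponent $1/3$ is known from examples with one pair, such as minimizing $b+a^2/2$ subject to $0\le a\perp b\ge0$; see [2, 9]. For sufficient linear complementarity problems much more is known: the interior paths are analytic in $\varepsilon^{1/2}$ even at degenerate solutions [11]. We know of no comparable description for MPECs whose multipliers may vanish.

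We give such a description under the LICQ and nonsingularity of the reduced Hessians, with no strict complementarity at either level. For almost every scaling of the functions $G_i$, and after a finite splitting of the family, each ratio has exact order $\varepsilon^{\theta_i}$ with

$$\theta_i\in\left\{0,\ \pm\tfrac13,\ \pm\tfrac19,\ \pm\tfrac1{27},\ \dots\right\},$$

and there is a finite expansion

$$z^\varepsilon=\bar z+\varepsilon^{1/3}d^1+\varepsilon^{4/9}d^2+\varepsilon^{13/27}d^3+\cdots+O(\varepsilon^{1/2}).$$

Scaling $G_i$ changes neither the objective nor the feasible set of P, so no degeneracy of P is being perturbed away. When the reduced Hessians are positive definite, the same conclusions hold for every scaling if the $z^\varepsilon$ are minimizers on a fixed neighborhood (Theorem 3.1).

The proof uses repeated rescaling, in the spirit of the Newton-Puiseux method. Its main observation is that, when asymptotic weak nondegeneracy fails, a magnification of the smoothed problem is again a smoothed MPEC, with fewer pairs and with a parameter of order $\varepsilon^{1/3}$. Section 4 shows that the result is sharp. It also shows that the best worst-case order of linear extrapolation from $J$ points of such a path is $(1-3^{-J})/2$.

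**Notations:** We write $s\asymp t$ if $s/t$ stays between two positive constants. Smooth means $C^\infty$. A *family* is indexed by a set of positive parameters that accumulates at $0$, such as a sequence or an interval. It *splits* into subfamilies with a given property if, after parameters above some threshold are discarded, it is a finite union of such families. We put $\sigma_k\equiv(1-3^{-k})/2$.

## 2 Preliminaries

For a feasible point $\bar z$ of P, let

$$\bar\beta\equiv\{\,i\mid G_i(\bar z)=H_i(\bar z)=0\,\},\qquad \bar{\mathcal I}\equiv\{\,l\mid g_l(\bar z)=0\,\}.$$

The *LICQ* means that those functions $G_i,H_i,g_l,h_k$ that vanish at $\bar z$ have linearly independent gradients there.

Choose a set of these vanishing functions that contains every $h_k$ and at least one of $G_i,H_i$ for each $i$. We call its common zero set a *face* at $\bar z$. Under the LICQ, each face is a manifold near $\bar z$. We call $\bar z$ *regular* if the LICQ holds and, for every face on which $\bar z$ is a critical point of $f$, the restriction of $f$ has a nonsingular Hessian at $\bar z$. These are the *reduced Hessians* mentioned above. If they are all positive definite, we call $\bar z$ *positively regular*.

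A reduced Hessian is the Hessian of the MPEC Lagrangian on the tangent space of the face. Positive regularity is thus a piecewise strong second-order condition. If the constraints are affine and $\nabla^2f(\bar z)$ is positive definite, it follows from the LICQ alone.

Let $\mathbb F(\bar z)$ be the subfield of $\Re$ generated by the Taylor coefficients of $f,G,H,g,h$ at $\bar z$. A positive vector $\omega\in\Re^m$ is *generic at $\bar z$* if its components are algebraically independent over $\mathbb F(\bar z)$.

**Proposition 2.1** *Almost every positive $\omega$ is generic simultaneously at all regular points that are critical on one of their faces.*

**Proof.** Such a point is a nondegenerate critical point on its smallest face. Those with a given set of active constraints therefore form a discrete set, and there are countably many in all. Each field $\mathbb F(\bar z)$ is countable, so the exceptional vectors lie in countably many algebraic hypersurfaces. □

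**Lemma 2.1** *Let $\Theta:\Re^k\to\Re^k$ be a polynomial map with coefficients in a field $\mathbb F\subset\Re$. Suppose that the components of $\omega=\Theta(A)$ are algebraically independent over $\mathbb F$. Then the Jacobian matrix $D\Theta(A)$ is nonsingular, and the components of $A$ are algebraic over $\mathbb F(\omega)$.*

**Proof.** Since $\mathbb F(\omega)\subset\mathbb F(A)$, both fields have transcendence degree $k$ over $\mathbb F$. This gives the second assertion and the algebraic independence of the components of $A$. The polynomials $\Theta_i$ are algebraically independent, so $\det D\Theta$ is a nonzero polynomial over $\mathbb F$ by the Jacobian criterion. It cannot vanish at $A$. □

We next work in a space of vectors $y=(x,a,b)$, where $a$ and $b$ are indexed by a finite set $N$. A *coordinate face* is the span of the $x$-space and of at most one of the axes $a_i,b_i$ for each $i\in N$. We say that a symmetric matrix is nonsingular on a coordinate face if the corresponding principal submatrix is nonsingular.

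**Lemma 2.2** *Let $Q$ be a real symmetric matrix, and let $e\neq0$ be a real or complex vector with*

$$(Qe)_x=0,\qquad e_{a_i}e_{b_i}=0,\qquad e_{a_i}(Qe)_{a_i}=e_{b_i}(Qe)_{b_i}\quad(i\in N).\tag{1}$$

*Then $Q$ is singular on the smallest coordinate face that supports $e$.*

**Proof.** By the second equation, this face exists and both sides of the third equation vanish. Hence every component of $Qe$ along the face is zero. □

We shall use the following consequence of cell decomposition [1, Chapters 2 and 9; 3, Chapter 7]. Suppose that a semialgebraic subset of $\Re^k\times\Re^l$ is defined over $\mathbb F$ and has finite fibers over $\Re^k$. Then there is a nonzero polynomial over $\mathbb F$ such that, locally over any point where it does not vanish, the set is a finite disjoint union of graphs of $C^1$ maps.

**Lemma 2.3** *Let $\Pi(y)=\frac12y^TQy+c^Ty$ have coefficients in $\mathbb F$, with $Q$ nonsingular on every coordinate face. Let $\omega_i>0$, $i\in N$, be algebraically independent over $\mathbb F$. Then $\Pi$ has finitely many critical points on the manifold $\{a_ib_i=\omega_i,\ i\in N\}$, and all of them are nondegenerate.*

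**Proof.** Put $\pi_i(y)\equiv a_ib_i$, and let $Z$ be the real solution set of

$$\nabla_x\Pi=0,\qquad a_i\,\partial_{a_i}\Pi=b_i\,\partial_{b_i}\Pi\quad(i\in N).\tag{2}$$

The critical points in question form $Z\cap\pi^{-1}(\omega)$. For any fixed $t$, the complex solutions of (2) and $\pi(y)=t$ form a bounded set. Otherwise a limit of $y/\|y\|$ would satisfy (1), contrary to Lemma 2.2. A bounded complex algebraic set is finite, so $\pi$ has finite fibers on $Z$.

Let $\bar y\in Z\cap\pi^{-1}(\omega)$. By the fact quoted above, $Z$ coincides near $\bar y$ with the image of a $C^1$ map $y(t)$ satisfying $\pi(y(t))=t$. In particular, $\pi$ is injective on $Z$ near $\bar y$. Along $y(t)$ we have $\nabla\Pi=\sum_i\xi_i(t)\nabla\pi_i$, where $\xi_i=\partial_{a_i}\Pi/b_i$ is $C^1$. With $W\equiv Q-\sum_i\xi_i(\omega)\nabla^2\pi_i$, differentiation at $t=\omega$ gives

$$W\partial_jy=\sum_i\partial_j\xi_i\,\nabla\pi_i(\bar y),\qquad \nabla\pi_i(\bar y)^T\partial_jy=\delta_{ij}.$$

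Suppose that $\bar y$ is degenerate. Then some $d\ne0$ satisfies $\nabla\pi_i(\bar y)^Td=0$ for all $i$ and $Wd=\sum_i\eta_i\nabla\pi_i(\bar y)$ for some $\eta$. It follows that $\eta_j=(\partial_jy)^TWd=0$, and hence $Wd=0$. Since $\nabla\Pi(y)-\sum_i\xi_i(\omega)\nabla\pi_i(y)=Wy+c$, the whole line $\bar y+sd$ lies in $Z$. But

$$\pi(\bar y+sd)=\omega+s^2\pi(d)=\pi(\bar y-sd),$$

which contradicts local injectivity. □

## 3 Main Results

Let $\phi(a,b,\varepsilon)=a+b-\sqrt{a^2+b^2+\varepsilon}$ be the perturbed Fischer-Burmeister function [7]. Fix positive weights $\omega_1,\dots,\omega_m$, put $\Phi_i^\varepsilon(z)\equiv\phi(G_i(z),H_i(z),\omega_i\varepsilon)$, and consider

$$\begin{array}{lll} \mathrm{P}^\varepsilon: & \text{minimize} & f(z) \\ & \text{subject to} & \Phi^\varepsilon(z) = 0,\quad g(z) \leq 0, \quad h(z) = 0. \end{array}$$

With $\tau\equiv\sqrt{\varepsilon/2}$, the equation $\Phi_i^\varepsilon=0$ is equivalent to

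$$G_i>0,\qquad H_i>0,\qquad G_iH_i=\omega_i\tau^2.$$

Unit weights give the method of [5]. Other weights amount to applying that method with $G_i/\omega_i$ in place of $G_i$.

At feasible points, $\nabla\Phi_i^\varepsilon=\nabla(G_iH_i)/(G_i+H_i)$. A KKT point $z^\varepsilon$ therefore satisfies

$$\nabla f-\sum_{i=1}^m\xi_i^\varepsilon\,\nabla(G_iH_i)+\sum_{l\in\mathcal I^\varepsilon}\lambda_l^\varepsilon\nabla g_l+\sum_{k=1}^q\mu_k^\varepsilon\nabla h_k=0,\tag{3}$$

where $\mathcal I^\varepsilon\equiv\{l\mid g_l(z^\varepsilon)=0\}$ and $\xi_i^\varepsilon$ is the multiplier of $\Phi_i^\varepsilon$ divided by $G_i+H_i$.

Under the LICQ, the functions

$$G_i,\ H_i\ \ (i\in\bar\beta),\qquad G_iH_i\ \ (i\notin\bar\beta),\qquad g_l\ \ (l\in\bar{\mathcal I}),\qquad h_k\tag{4}$$

have independent gradients at $\bar z$. Together with some of the functions $z_j-\bar z_j$, they form a local coordinate system.

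We call a family $z^\varepsilon\to\bar z$ *minimizing* if there is a neighborhood $U$ of $\bar z$, independent of $\varepsilon$, such that $z^\varepsilon$ minimizes $f$ over the feasible points of $\mathrm P^\varepsilon$ in $U$. Convergent families of global solutions are examples.

**Lemma 3.1** *Let $z^\varepsilon\to\bar z$ be minimizing, and let the LICQ hold at $\bar z$. Then $z^\varepsilon$ is a KKT point for small $\varepsilon$, and $\xi_i^\varepsilon$ is bounded below as $\varepsilon\to0$ for each $i\in\bar\beta$.*

**Proof.** In the coordinates (4), the active constraints of $\mathrm P^\varepsilon$ have independent gradients. This gives the first assertion. Let $(a,b)=(G_i(z^\varepsilon),H_i(z^\varepsilon))$ and assume, by symmetry, that $a\ge b$. Replace these two coordinates by $(b/2,2a)$ and keep all the others. The new point is feasible and lies in $U$ for small $\varepsilon$. By (3), the objective changes by

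$$\xi_i^\varepsilon\,[\,b(b/2-a)+a(2a-b)\,]+O(a^2)=\tfrac12\xi_i^\varepsilon(2a-b)^2+O(a^2).$$

This change is nonnegative and $(2a-b)^2\ge a^2$, so $\xi_i^\varepsilon$ is bounded below. □

We now introduce a class of problems that is closed under rescaling. A *model* consists of a finite set $N$, weights $\omega_i>0$ for $i\in N$, and a smooth function $F(y,\tau)$ defined near the origin, where $y=(x,a,b)$. Its *critical points* for $\tau>0$ are the points with $a,b>0$ that satisfy

$$a_ib_i=\omega_i\tau^2,\qquad\nabla_xF=0,\qquad\partial_{a_i}F=\xi_ib_i,\qquad\partial_{b_i}F=\xi_ia_i\quad(i\in N)\tag{5}$$

for some multipliers $\xi_i$. The last two conditions amount to $a_i\partial_{a_i}F=b_i\partial_{b_i}F$. We write

$$v_i\equiv\partial_{a_i}F(0,0),\qquad w_i\equiv\partial_{b_i}F(0,0),\qquad Q\equiv\nabla_y^2F(0,0).$$

The model is *regular* if $Q$ is nonsingular on every coordinate face on which $0$ is a critical point of $F(\cdot,0)$. It is *positively regular* if $Q$ is positive definite on those faces. Note that $\nabla_xF(0,0)=0$ whenever some family of critical points tends to $0$.

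**Lemma 3.2** *Let $y^\tau\to0$ be critical points of a regular model with $N\ne\emptyset$ and $v=0$. Put $I\equiv\{i\mid w_i\ne0\}$. If $I=\emptyset$, then $y^\tau=O(\tau)$. Otherwise $y^\tau=O(\tau^{2/3})$, and $a_i^\tau\asymp\tau^{2/3}$ for $i\in I$.*

**Proof.** Let $\rho=\|y^\tau\|$. The first equation of (5) gives $\tau=O(\rho)$. For every coordinate $j$ other than the $b_i$ with $i\in I$, we therefore have

$$\partial_jF=(Qy^\tau)_j+O(\rho^2+\tau)=O(\rho).\tag{6}$$

For $i\in I$, (5) gives

$$b_i=\frac{a_i\,\partial_{a_i}F}{\partial_{b_i}F}=O(\rho^2),\qquad a_i^2\,\partial_{a_i}F=\omega_i\tau^2\,(w_i+o(1)).\tag{7}$$

Suppose that the asserted upper bound fails. Along a sequence we then have $\tau=o(\rho)$, and also $\tau^2=o(\rho^3)$ if $I\neq\emptyset$. We may assume that $y^\tau/\rho\to e$. By (6) and (7), $e_{b_i}=0$ and $e_{a_i}^2(Qe)_{a_i}=0$ for $i\in I$. Together with (5) and (6) for the other coordinates, this shows that $e$ satisfies (1). By Lemma 2.2, $Q$ is singular on a coordinate face inside $\{b_I=0\}$. The origin is critical on every such face, so this contradicts regularity.

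Finally, for $i\in I$, the second equation of (7) and $\partial_{a_i}F=O(\tau^{2/3})$ give the lower bound on $a_i$. □

**Lemma 3.3** *Let $y^\tau\to0$ be critical points of a regular model. Assume one of the following.*

*(a) The weights are algebraically independent over the field $\mathbb F$ generated by the Taylor coefficients of $F$ at the origin.*

*(b) The model is positively regular and the multipliers $\xi_i$ are bounded below.*

*Then the family splits into subfamilies, each of which has the following properties for some integer $K\ge0$.*

*(i) $a_i^\tau/b_i^\tau\asymp\tau^{2\theta_i}$ for $i\in N$, and the set of nonzero values of $|\theta_i|$ is $\{3^{-1},\dots,3^{-K}\}$.*

*(ii) $y^\tau=\sum_{k=1}^K\tau^{1-3^{-k}}e^k+O(\tau)$ for some vectors $e^k$.*

*(iii) Under (a), $y^\tau=\zeta(\tau^{3^{-K}})$ for a map $\zeta$ that is smooth near $0$.*

**Proof.** We use two facts throughout. First, (ii) and (iii) pass from $y^\tau$ to $\Lambda(y^\tau,\tau)-\Lambda(0,0)$ for any smooth map $\Lambda$, because (ii) implies $\|y^\tau\|^2=O(\tau^{4/3})$. Second, under (a), for any $N'\subset N$ the weights $\omega_{N'}$ remain algebraically independent over every algebraic extension of $\mathbb F(\omega_{N\setminus N'})$.

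We argue by induction on $|N|$. If $N=\emptyset$, the implicit function theorem applies to $\nabla_xF=0$ and gives the result with $K=0$. For $N\neq\emptyset$ there are three cases.

*Case 1: $v_iw_i\ne0$ for some $i$.* By (5), $a_i/b_i\to w_i/v_i$, so this number is positive. Write $a_i=\tau s$ and $b_i=\tau\omega_i/s$, and let $y'$ collect the other variables. Then $s\to\bar s\equiv\sqrt{\omega_iw_i/v_i}$, and

$$\partial_{a_i}F-\omega_is^{-2}\,\partial_{b_i}F=0.\tag{8}$$

At $(y',s,\tau)=(0,\bar s,0)$, the $s$-derivative of the left side is $2\omega_iw_i/\bar s^3\ne0$. Thus (8) defines a smooth function $s(y',\tau)$. Substituting it into $F$ gives a model $\tilde F(y',\tau)$ with index set $N\setminus\{i\}$.

By (8), $\nabla_{y'}\tilde F=\nabla_{y'}F$. Hence the remaining components of $y^\tau$ are critical points of $\tilde F$, with unchanged multipliers. The function $\tilde F(\cdot,0)$ is the restriction of $F(\cdot,0)$ to $a_i=b_i=0$, so regularity and (b) are inherited. The Taylor coefficients of $\tilde F$ lie in $\mathbb F(\omega_i,\bar s)$, so (a) is inherited too. The induction hypothesis gives the result, with $\theta_i=0$.

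If Case 1 does not occur, we interchange $a_i$ and $b_i$ where necessary so that $v=0$. Put $I\equiv\{i\mid w_i\ne0\}$ and $E\equiv N\setminus I$.

*Case 2: $I=\emptyset$.* Lemma 3.2 gives $y^\tau=O(\tau)$, and hence $a_i\asymp b_i\asymp\tau$ for all $i$. This proves (i) and (ii) with $K=0$.

Assume (a). The function $\tau^{-2}[F(\tau Y,\tau)-F(0,\tau)]$ extends smoothly to $\tau=0$, where it equals

$$\Pi(Y)=\tfrac12Y^TQY+\partial_\tau\nabla_yF(0,0)^TY.$$

The bounded points $Y=y^\tau/\tau$ are critical points of this function on the fixed manifold of Lemma 2.3. Their accumulation points are critical points of $\Pi$ there, so they are finite in number and nondegenerate. We split the family according to its limit, and the implicit function theorem gives (iii).

*Case 3: $I\ne\emptyset$.* Put $\tau=\nu^3$. For $Y=(X,A,B)$ in the subspace $\{B_I=0\}$, substitute

$$x=\nu^2X,\qquad a=\nu^2A,\qquad b_E=\nu^2B_E,\qquad b_i=\nu^4\omega_i/A_i\quad(i\in I).\tag{9}$$

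Let $Y^\nu$ correspond to $y^\tau$. By Lemma 3.2, $Y^\nu$ is bounded and $A_i^\nu$ is bounded away from zero for $i\in I$. The constraints with $i\in I$ now hold identically, and the others become

$$A_iB_i=\omega_i\nu^2\quad(i\in E).\tag{10}$$

By Taylor's formula, the function

$$\hat F(Y,\nu)\equiv\nu^{-4}\,[F(y,\nu^3)-F(0,\nu^3)]$$

extends smoothly to $\nu=0$ wherever $A_I>0$, with

$$\hat F(Y,0)=\Psi(Y)\equiv\tfrac12Y^TQY+\sum_{i\in I}\frac{\omega_iw_i}{A_i}.$$

At $(Y^\nu,\nu)$, the conditions (5) become

$$\nabla_{(X,A_I)}\hat F=0,\qquad\partial_{A_i}\hat F=\xi_iB_i,\qquad\partial_{B_i}\hat F=\xi_iA_i\quad(i\in E),\tag{11}$$

with the same multipliers as before. Thus (10) and (11) have the form (5), with $\tau^{1/3}$ in place of $\tau$ and with $A_I$ among the free variables.

Call a coordinate face *admissible* if it contains the axes $A_i$, $i\in I$. We claim that, on each admissible face $S$, every critical point of $\Psi$ with $A_I>0$ is nondegenerate. We claim further that its Hessian is positive definite under (b), and that its coordinates are algebraic over $\mathbb F(\omega_I)$ under (a).

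Under (b), we have $w_i=\lim\xi_ia_i\ge0$, so $w_i>0$ for $i\in I$. Since $Q$ is positive definite on $S$, so is the Hessian of $\Psi$.

Under (a), let $S'$ be the coordinate face obtained from $S$ by deleting the axes $A_i$, $i\in I$. The matrix $Q$ is nonsingular on $S'$. At a critical point on $S$, the coordinates in $S'$ are therefore $\mathbb F$-linear functions of $A_I$. Eliminating them leaves

$$\Theta_i(A_I)\equiv A_i^2\,(MA_I)_i/w_i=\omega_i\quad(i\in I),$$

where $M$ is the Schur complement of $Q_{S'S'}$ in $Q_{SS}$. At a solution,

$$D\Theta=\operatorname{diag}\!\left(A_i^2/w_i\right)\left[M+\operatorname{diag}\!\left(2\omega_iw_i/A_i^3\right)\right].$$

The matrix in brackets is the Schur complement of $Q_{S'S'}$ in the Hessian of $\Psi|_S$. Lemma 2.1 now proves the claim.

By (10) and (11), an accumulation point $\bar Y$ of $Y^\nu$ is a critical point of $\Psi$ on the smallest coordinate face containing it, and that face is admissible. By the claim, the critical points with $A_I>0$ on an admissible face form a discrete semialgebraic set, which is finite. After splitting the family, we may thus assume that $Y^\nu\to\bar Y$.

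Let $N'\equiv\{i\in E\mid\bar A_i=\bar B_i=0\}$. For $i\in E\setminus N'$, exactly one member of the pair has a positive limit. We regard that member as a free variable and eliminate the other by (10). After translation of $\bar Y$ to the origin, $\hat F$ becomes a model with index set $N'$ and parameter $\nu$, and the $Y^\nu$ become critical points of it.

The coordinate faces of the new model correspond to the admissible faces through $\bar Y$. By the claim, it is regular and inherits (b). It also inherits (a), because its Taylor coefficients lie in $\mathbb F(\omega_{N\setminus N'},\bar Y)$. Since $|N'|<|N|$, the induction hypothesis applies. Consider one of the resulting subfamilies, with integer $K'$ and exponents $\theta_i'$.

For $i\in N\setminus N'$, which is a nonempty set, (9) and (10) give $a_i/b_i\asymp\nu^{\pm2}=\tau^{\pm2/3}$. For $i\in N'$ we have $a_i/b_i=A_i/B_i\asymp\tau^{2\theta_i'/3}$. This proves (i) with $K=K'+1$. Moreover,

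$$\nu^2Y^\nu=\nu^2\bar Y+\sum_{k=1}^{K'}\nu^{3-3^{-k}}\hat e^k+O(\nu^3)$$

for some vectors $\hat e^k$. Since $\nu^{3-3^{-k}}=\tau^{1-3^{-(k+1)}}$ and $b_I=O(\nu^4)$, we obtain (ii). Finally, (iii) follows from (9) and $\nu^{3^{-K'}}=\tau^{3^{-K}}$. □

To formulate the result for P, we call a family $z^\varepsilon\to\bar z$ of feasible points of $\mathrm P^\varepsilon$ *ternary of depth $K$* if there are numbers $\theta_i$ and vectors $d^k$ such that

$$\frac{G_i(z^\varepsilon)}{H_i(z^\varepsilon)}\asymp\varepsilon^{\theta_i}\quad(i\in\bar\beta),\tag{12}$$

$$\{\,|\theta_i|: i\in\bar\beta\,\}\setminus\{0\}=\{3^{-1},\dots,3^{-K}\},\tag{13}$$

$$z^\varepsilon=\bar z+\sum_{k=1}^K\varepsilon^{\sigma_k}d^k+O(\varepsilon^{1/2}).\tag{14}$$

Then $K\le|\bar\beta|$, and the family is asymptotically weakly nondegenerate exactly when $K=0$. If $|\theta_i|=3^{-k}$, the larger of $G_i(z^\varepsilon)$ and $H_i(z^\varepsilon)$ has exact order $\varepsilon^{\sigma_k}$. Inserting (14) into that function shows that every $d^k$ is nonzero.

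**Theorem 3.1** *Let $z^\varepsilon$ be KKT points of $\mathrm P^\varepsilon$ that converge to a regular point $\bar z$. Assume one of the following.*

*(a) The weight vector is generic at $\bar z$.*

*(b) The point $\bar z$ is positively regular and the $\xi_i^\varepsilon$, $i\in\bar\beta$, are bounded below. This bound holds for every minimizing family.*

*Then the family splits into ternary subfamilies. If $z^\varepsilon$ is defined and continuous on an interval $(0,\varepsilon_0)$, the whole path is ternary.*

*Under (a), the splitting can be chosen so that each subfamily of depth $K$ has the form*

$$z^\varepsilon=\zeta\big(\varepsilon^{1/(2\cdot3^K)}\big),\tag{15}$$

*where $\zeta$ is smooth near $0$, and real analytic if the data are. Outside a null set of weight vectors that depends only on P, (a) holds at every regular limit of KKT points.*

**Proof.** Split the family so that $\mathcal I^\varepsilon$ is a fixed subset of $\bar{\mathcal I}$. In the coordinates (4), set $h=0$, $g_l=0$ for $l\in\mathcal I^\varepsilon$, and $G_iH_i=\omega_i\tau^2$ for $i\notin\bar\beta$. Put $a=G_{\bar\beta}$ and $b=H_{\bar\beta}$, and let $x$ consist of the remaining coordinates. Then $z$ is a smooth function of $(x,a,b,\tau)$, and $f$ becomes a model with $N=\bar\beta$.

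By (3), the $z^\varepsilon$ correspond to critical points with multipliers $\xi_i^\varepsilon$. At $\tau=0$, the coordinate faces correspond to faces at $\bar z$, so regularity and positive regularity carry over. The Taylor coefficients of the model lie in the field generated by $\mathbb F(\bar z)$ and the $\omega_i$ with $i\notin\bar\beta$. Hence Lemma 3.3 applies and gives (12)–(14), and (15) under (a). All the operations used preserve real analyticity. The assertion about minimizing families is Lemma 3.1. Since $\nabla_xF(0,0)=0$, the point $\bar z$ is critical on a face, and Proposition 2.1 gives the last assertion.

Finally, let the path be continuous. The estimates (12) and (14) extend to the closure of the parameter set of each subfamily. If two subfamilies have different exponents $\theta_i$ or different vectors $d^k$, these closures are disjoint on some interval $(0,\varepsilon_1)$. By connectedness, all subfamilies have the same exponents and vectors. □

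Case 1 and Lemma 3.2 need neither (a) nor (b) to determine whether the ratios are bounded. Thus, for any weights, KKT points converging to a regular point are asymptotically weakly nondegenerate if and only if no degenerate pair has exactly one zero among its MPEC multipliers $v_i,w_i$.

Neither part of the definition of regularity can be omitted. Take $G=a$ and $H=b$ on $\Re^2$. For $f=b+a^4$, the LICQ holds, but the minimizers satisfy $a/b\asymp\varepsilon^{-3/5}$ for every weight. The additional constraint $b=a^3$ violates the LICQ and forces $a/b\asymp\varepsilon^{-1/2}$ for any objective.

## 4 Sharpness of the Results

In the problems constructed here, $f$ is a strongly convex quadratic, the $G_i$ and $H_i$ are distinct coordinates of $z$, and $g$ and $h$ are absent. We call such a problem *elementary*. All its feasible points are positively regular.

We first show that (13) is the only restriction on the exponents.

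**Theorem 4.1** *Let the nonzero values among $|\theta_1|,\dots,|\theta_m|$ form the set $\{3^{-1},\dots,3^{-K}\}$. There is an elementary problem with unique solution $0$ such that, for all weights, $\mathrm P^\varepsilon$ has exactly one KKT point. This point is the global minimizer, depends continuously on $\varepsilon$, tends to $0$, and satisfies (12).*

**Proof.** By interchanging $G_i$ and $H_i$, we may assume that $\theta_i\le0$. Let $z=(a,b)$, $G=a$ and $H=b$. For each $i$ with $0<|\theta_i|<1/3$, choose an index $j(i)$ with $\theta_{j(i)}=3\theta_i$ and put $r_i\equiv a_{j(i)}$. Put $r_i\equiv1$ if $|\theta_i|=1/3$, and $r_i\equiv0$ if $\theta_i=0$. Define

$$f\equiv\tfrac12\|a\|^2+\tfrac{m+1}2\|b\|^2+\sum_{i=1}^mr_ib_i .$$

The cross terms are bounded in absolute value by $\sqrt m\,\|a\|\|b\|$, so $f$ is strongly convex. It is positive at every nonzero feasible point of P.

On the feasible set of $\mathrm P^\varepsilon$, use the variables $\log a_i$. Then $f$ is a positive combination of exponentials of linear functions, is coercive, and has a positive definite Hessian. It therefore has a unique critical point, which is the global minimizer and depends continuously on $\varepsilon$. At this point,

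$$a_i^2+a_i\sum_{l:\,j(l)=i}b_l=(m+1)b_i^2+r_ib_i.\tag{16}$$

We show that $b_i=O(\tau)$ by induction in order of increasing $|\theta_i|$. If $b_i>\tau$, then $a_i<\omega_i\tau$. The left side of (16) is then $O(\tau^2)$ by the induction hypothesis, and so $b_i=O(\tau)$.

It follows that $\tau=O(a_i)$ for all $i$, and that the left side of (16) has exact order $a_i^2$. Hence $a_i^2\asymp\tau^4/a_i^2+r_i\tau^2/a_i$, that is,

$$a_i\asymp\tau+(r_i\tau^2)^{1/3}.$$

Induction in order of decreasing $|\theta_i|$ now gives $a_i\asymp\tau^{1+\theta_i}$. Thus $z^\varepsilon\to0$ and $a_i/b_i\asymp\varepsilon^{\theta_i}$. □

If some $\theta_i$ is zero, this path has components of exact orders $\varepsilon^{1/2}$ and $\varepsilon^{\sigma_K}$. It can then be a smooth function of $\varepsilon^{1/L}$, with $L$ a positive integer, only if $2\cdot3^K$ divides $L$. So the root in (15) is the best possible, and no single root serves for all elementary problems.

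The two theorems also determine the worst-case accuracy of Richardson extrapolation.

**Corollary 4.1** *Fix distinct positive numbers $\rho_1,\dots,\rho_J$. For constants $c_j$ with sum $1$, let $\hat z^\varepsilon\equiv\sum_{j=1}^Jc_jz^{\rho_j\varepsilon}$. One choice of the constants gives $\hat z^\varepsilon-\bar z=O(\varepsilon^{\sigma_J})$ for every continuous path covered by Theorem 3.1. On the other hand, there is an elementary problem whose path of global minimizers satisfies, for every choice of the constants,*

$$\liminf_{\varepsilon\to0}\ \varepsilon^{-\sigma_J}\|\hat z^\varepsilon-\bar z\|>0 .$$

**Proof.** Put $\chi(\sigma)\equiv\sum_jc_j\rho_j^\sigma$. By (14),

$$\hat z^\varepsilon-\bar z=\sum_{k=1}^K\chi(\sigma_k)\,\varepsilon^{\sigma_k}d^k+O(\varepsilon^{1/2}).$$

By Rolle's theorem, a nontrivial combination of $J$ distinct real exponentials has at most $J-1$ real zeros. We can therefore solve $\chi(0)=1$, $\chi(\sigma_1)=\dots=\chi(\sigma_{J-1})=0$, which proves the first assertion. For the second, take $K=J$ in Theorem 4.1. All $d^k$ are nonzero, and $\chi$ cannot vanish at all of $\sigma_1,\dots,\sigma_J$. □

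Lastly, we show that the alternatives (a) and (b) in Theorem 3.1 cannot be replaced by second-order sufficient conditions for $\mathrm P^\varepsilon$.

**Theorem 4.2** *Let $\theta\in(0,1/9)$ be rational. There is an elementary problem with unique solution $0$ such that, with unit weights, $\mathrm P^\varepsilon$ has nondegenerate local minimizers $z^\varepsilon\to0$ for all small $\varepsilon$, and $G_i(z^\varepsilon)/H_i(z^\varepsilon)\asymp\varepsilon^{-\theta}$ for some $i$.*

**Proof.** Write $1-9\theta=L/R$ with integers $0<L<R$. The sums below run over $j=1,\dots,R+1$.

We first construct a function of the type met in Case 3 that has a degenerate critical point. For $X=(X_0,\dots,X_{R+1})$, $s\in\Re$, and parameters $\kappa$ and $c\in\Re^{R+1}$, let

$$\Omega(X,s)\equiv\tfrac12X_0^2+\tfrac12\sum_j(X_j-X_0-js)^2+\tfrac\kappa2s^2,\qquad T(X)\equiv\frac1{X_0}+\kappa\sum_j\frac{c_j}{X_j},$$

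and put $\Psi\equiv\Omega+T$. For $\kappa=0$, the equation $\nabla_X\Psi=0$ has the solution $X_0=1$, $X_j=1+js$, at which $\nabla_X^2\Psi$ is positive definite. For small $s$ and $\kappa$, and $c$ near any given vector, this continues to a solution $X(s)$ that is analytic in $(s,\kappa,c)$. Along it,

$$X_j-X_0-js=\kappa c_jX_j^{-2},\qquad\partial_s\Psi=\kappa\psi(s),\qquad\psi(s)\equiv s-\sum_jjc_jX_j(s)^{-2}.\tag{17}$$

By Vandermonde's determinant, the $R+1$ functions $(1+js)^{-2}$ are linearly independent modulo $s^{R+1}$, and any $R$ of them are independent modulo $s^R$. For $\kappa=0$ and any $\Gamma$, there is thus a unique $c$ with

$$\psi(s)=\Gamma s^R+O(s^{R+1}),\tag{18}$$

and each $c_j$ is a nonconstant affine function of $\Gamma$. Fix $\Gamma>0$ so that all $c_j$ are nonzero.

Apply the implicit function theorem to the Taylor coefficients of $\psi$ of orders $0,\dots,R$. It shows that (18) can be retained for small $\kappa>0$ by a small change of $c$. Fix such $\kappa$ and $c$, with $\kappa$ so small that the $c_j$ are still nonzero and the $X_j(s)^{-2}$, $j\ge1$, are still independent modulo $s^{R+1}$. By (17), there is then a linear form $\ell$ with

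$$\ell(X(s),s)=s^L+O(s^{L+1}).\tag{19}$$

The MPEC has one free variable $x$, pairs $(a_j,b_j)$ for $j=0,\dots,R+1$, and three further pairs $(a',b')$, $(a'',b'')$ and $(a_*,b_*)$. With $a=(a_j)$ and $b=(b_j)$, let

$$\begin{aligned}f_0\equiv{}&a'+b'+b''+\tfrac12(a'')^2+a''\Big(b_0+\kappa\sum_jc_jb_j\Big)+\Omega(a,x)-\kappa a'x\\&+C\big[(a')^2+(b')^2+(b'')^2+\|b\|^2\big],\\ f\equiv{}&f_0+\eta\big[(a_*-b_*-\ell(a,x))^2+2a_*b_*\big].\end{aligned}$$

Since $\Omega$ is positive definite, $f_0$ is strongly convex in its variables for large $C$. The last bracket equals $(a_*-\ell)^2+(b_*+\ell)^2-\ell^2$, so $f$ is strongly convex for small $\eta>0$. The linear part of $f$ is nonnegative on the feasible set of P. Hence $0$ is the unique solution.

On the feasible set of $\mathrm P^\varepsilon$, the product $a_*b_*$ is constant and $a_*-b_*$ is an unrestricted coordinate. Every nondegenerate local minimizer of $f_0$ therefore gives one of $f$ when we set

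$$a_*-b_*=\ell(a,x).\tag{20}$$

Put $\tau=\delta^9$, $a'=\delta^9U$, $a''=\delta^6V$, $a=\delta^8X$ and $x=\delta^8s$. On the feasible set,

$$\begin{aligned}f_0={}&\delta^9(U+U^{-1})+\delta^{12}\big(\tfrac12V^2+V^{-1}\big)+\delta^{16}\big[\Omega(X,s)+VT(X)\big]-\kappa\delta^{17}Us\\&+C\Big[\delta^{18}(U^2+U^{-2})+\delta^{24}V^{-2}+\delta^{20}\Big(X_0^{-2}+\sum_jX_j^{-2}\Big)\Big].\end{aligned}$$

We minimize locally in one block of variables at a time. Here $O(\delta^k)$ denotes $\delta^k$ times an analytic function. The equations for $U$ and $V$ give $U=1+O(\delta^8)$ and $V=1+O(\delta^4)$, with a positive definite Hessian block. After these are substituted, the gradient of $\delta^{-16}f_0$ in $(X,s)$ is

$$\nabla(\Psi-\kappa\delta s)+O(\delta^4).$$

The equations for $X$ give $X=X(s)+O(\delta^4)$, again with a positive definite block. The remaining function of $s$ has derivative $\kappa(\psi(s)-\delta)+O(\delta^4)$.

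Put $s=\delta^{1/R}t$ and divide this derivative by $\kappa\delta$. By (18), the result converges locally in $C^1$ to $\Gamma t^R-1$. The derivative thus has a zero $s=(\delta/\Gamma)^{1/R}(1+o(1))$ at which its slope is positive. This gives a nondegenerate local minimizer.

By (19), at this minimizer $\ell(a,x)\asymp\delta^{8+L/R}$, which is of larger order than $\tau$. Hence (20) gives $a_*\asymp\delta^{8+L/R}$. All the variables tend to zero, and

$$a_*/b_*=a_*^2/\tau^2\asymp\delta^{-2(1-L/R)}=\delta^{-18\theta}\asymp\varepsilon^{-\theta}.\qquad\square$$
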